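\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Dc}{\Delta_{\mathrm{cr}}}
\newcommand{\Dm}{\Delta_{\mathrm{mod}}}
\newcommand{\wc}{\omega_{\mathrm{cr}}}
\newcommand{\wm}{\omega_{\mathrm{mod}}}

\begin{document}

\title{Asymmetric Queues with Delayed Information:\\ At Most One Stability Change for Two Queues,\\ Arbitrarily Many for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers choose among queues using outdated queue lengths, a service system can begin to oscillate. Doldo, Pender and Rand approximated the delay at which this happens for two nearly identical queues. We study their multinomial logit fluid model with any number $N$ of queues and arbitrary parameters. For $N=2$ we give the critical delay exactly in terms of the equilibrium. We prove that local stability changes at most once, and always through a supercritical Hopf bifurcation. For any $N$ and small asymmetry, we show that the first-order shift of the critical delay is determined by the critical points of an explicit polynomial. Finally, we prove that the two-queue picture fails for every $N\ge3$. For suitable parameters, increasing the delay destroys and restores stability as many times as we like, and for other parameters the Hopf bifurcation is subcritical. Near any symmetric model that has a critical delay, arbitrarily small asymmetry can produce a return to stability if $N\ge3$, and a subcritical bifurcation if $N\ge4$.
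\end{abstract}

\section{Introduction}

A queue length shown on a sign or a phone is often out of date by the time the customer who read it arrives. Customers then crowd into a queue that is no longer short, and the load can swing back and forth between servers, as observed by Mitzenmacher \cite{Mit}. A manager would like to know how much delay the system tolerates, whether a shorter delay is always safer, and whether oscillations start out small.

For identical queues these questions have been studied in detail. Pender, Rand and Wesson \cite{PRW17,PRW20} introduced a fluid model with multinomial logit choice, found its critical delay, and derived it from a stochastic system. Novitzky et al.\ \cite{Nov} analyzed the stable limit cycle of two identical queues and its amplitude. Later work allows other choice functions \cite{DP} and Erlang travel times \cite{AP}, again for identical queues.

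The closest work to ours is by Doldo, Pender and Rand \cite{DPR}. They perturb the parameters of one of two identical queues by amounts of order $\epsilon$. Their main result (Theorem 4.1 there) uses the method of multiple scales to locate the change of stability up to $O(\epsilon^2)$. They support the occurrence of a Hopf bifurcation numerically, approximate its amplitude to leading order in $\epsilon$, and propose $N>2$ asymmetric queues as a problem for future work. In a different, linear model of load balancing on three nodes, Hocine, Medani and Benarous \cite{HMB} recently found numerically that characteristic roots can return to the left half-plane, without establishing a return to stability. Repeated stability switches are classical for other delay equations, such as damped oscillators \cite{CG}.

In this paper we remove both restrictions of \cite{DPR}. It turns out that the number of queues matters more than the size of the asymmetry. Two queues behave near their critical delay as identical queues do, however different they are. Three queues need not, however similar they are.

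\subsection{Main Contributions of Paper}

Throughout, stability refers to the linearization at the equilibrium. Our results are the following.
\begin{itemize}
\item For all $N$ and all parameters, we give a necessary and sufficient condition for a critical delay to exist and we characterize that delay (Theorem \ref{thm:roots}).
\item For two queues with arbitrary parameters, we find the critical delay explicitly in terms of the equilibrium and show that stability is never regained (Theorem \ref{thm:two}). We prove that the bifurcation is always supercritical and compute the leading term of its amplitude (Theorem \ref{thm:super}).
\item For $N$ queues near a symmetric model that has a critical delay, we prove a first-order formula with an error bound. The main theorem of \cite{DPR} is the case $N=2$ (Theorems \ref{thm:pert} and \ref{thm:first}).
\item For every $N\ge3$, we show that the number of stability changes is unbounded over the parameter space and that the bifurcation can be subcritical (Theorems \ref{thm:many} and \ref{thm:sub}). Arbitrarily near any symmetric model that has a critical delay, stability can be regained (Theorem \ref{thm:near}) and, if $N\ge4$, the bifurcation can be subcritical.
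\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} states the model. Section \ref{sec:eq} finds its equilibrium and characteristic equation. Section \ref{sec:hopf} determines where stability changes, and Section \ref{sec:amp} treats the limit cycles born there. Section \ref{sec:con} lists some open questions.

\section{Asymmetric Queueing Model}\label{sec:model}

There are $N\ge2$ infinite-server queues. Queue $j$ has arrival rate $\lambda_j>0$, service rate $\mu_j>0$, sensitivity $\theta_j>0$ and preference $\alpha_j\in\mathbb R$. Customers see queue lengths that are $\Delta\ge0$ time units old, so that
\begin{equation}\label{eq:model}
\dot q_j(t)=\lambda_j\frac{\exp(\alpha_j-\theta_jq_j(t-\Delta))}{\sum_{k=1}^N\exp(\alpha_k-\theta_kq_k(t-\Delta))}-\mu_jq_j(t),\qquad j=1,\dots,N.
\end{equation}
For $N=2$ this is the model of \cite{DPR}. We call the model \emph{symmetric} if its parameters do not depend on $j$.

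An equilibrium is \emph{stable} if every characteristic root of its linearization has negative real part, and \emph{unstable} if some root has positive real part. These conditions imply, respectively, local exponential stability and instability for \eqref{eq:model} \cite[Chapter VII]{DGVW}. The \emph{critical delay} $\Dm$ is the smallest delay at which the equilibrium is not stable, if there is one.

\section{Analysis of the Equilibrium}\label{sec:eq}

We first show that the equilibrium is unique and identify the parameters that matter.

\begin{theorem}\label{thm:eq}
Equation \eqref{eq:model} has a unique equilibrium $q_j^*=\lambda_jp_j/\mu_j$. Here $p$ is the unique positive probability vector for which
\begin{equation}\label{eq:eq}
\log p_j+\frac{\lambda_j\theta_j}{\mu_j}p_j-\alpha_j\quad\text{does not depend on }j.
\end{equation}
It is analytic in the parameters. Put $d_j=\lambda_j\theta_jp_j$. Every choice of a positive probability vector $p$ and positive numbers $\mu_j,d_j$ arises from some model.
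\end{theorem}

\begin{proof}
At an equilibrium with choice probabilities $p_j$ we have $q_j=\lambda_jp_j/\mu_j$, and the logit formula becomes \eqref{eq:eq}. The expression in \eqref{eq:eq} maps $p_j\in(0,\infty)$ onto $\mathbb R$ with positive derivative. Each common value $c$ therefore determines $p_j(c)$, and $\sum_jp_j(c)$ increases from $0$ to $\infty$ with positive derivative. This gives existence, uniqueness and analyticity. For the last claim, take $\lambda_j=\lambda$, $\theta_j=d_j/(\lambda p_j)$ and $\alpha_j=\log p_j+d_j/\mu_j-c$, with any $\lambda>0$ and $c\in\mathbb R$.
\end{proof}

We will specify models by $(p_j,\mu_j,d_j)$. By the last formulas, a model with $p_j=1/N$ and $(\mu_j,d_j)$ near $(\mu,\lambda\theta/N)$ can be realized near the symmetric model $(\lambda,\mu,\theta,\alpha)$.

Write $\av{x}=\sum_jp_jx_j$. Products and functions of vectors are taken entrywise, and a vector is \emph{constant} if its entries are equal. In the variables $x_j=\theta_j(q_j-q_j^*)$, Equation \eqref{eq:model} reads
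\begin{equation}\label{eq:x}
\dot x_j(t)=-\mu_jx_j(t)+d_ju_j(t-\Delta),\qquad u=\frac{e^{-x}}{\av{e^{-x}}}-1 .
\end{equation}
The linearization replaces $u$ by $\av{x}-x$. Define
\[
G_j(z)=\frac{d_j}{z+\mu_j},\qquad \Pi(z,\gamma)=\sum_jp_j\prod_{k\ne j}\bigl(\gamma-G_k(z)\bigr).
\]
We call the $N-1$ zeros of the monic polynomial $\Pi(z,\cdot)$ the \emph{gains} at $z$. If a gain $\gamma$ is not one of the $G_j$, then $\sum_jp_j/(\gamma-G_j)=0$. Conjugating gives $\sum_jp_j|\gamma-G_j|^{-2}(\gamma-G_j)=0$. Hence, as in the Gauss--Lucas theorem,
\begin{equation}\label{eq:hull}
\text{every gain at $z$ lies in the convex hull of }G_1(z),\dots,G_N(z).
\end{equation}
In particular, if $\Re z\ge0$ and $\Im z>0$, the gains are nonzero with arguments in $(-\pi/2,0)$. The gains at $0$ are positive, and we let $\rho$ be the largest of them.

The next theorem adapts the frequency-domain approach to delay margins \cite{CGN,CL} and the usual rescaling for large delays \cite{LWY} to our model.

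\begin{theorem}\label{thm:roots}
The following hold for all $N\ge2$ and all parameters.
\begin{enumerate}
\item[(a)] In $\Re z>-\min_j\mu_j$, the characteristic roots are the zeros of $\Pi(z,-e^{z\Delta})$, with multiplicity.
\item[(b)] Every root with $\Re z\ge0$ satisfies $0<|z|\le\max_jd_j$. The equilibrium is stable at $\Delta=0$, and for every $\Delta$ if $\rho\le1$.
\item[(c)] The set $\mathcal C$ of pairs $(\omega,\gamma)$, where $\omega>0$ and $\gamma$ is a gain at $i\omega$ of modulus $1$, is finite. For $\omega>0$, the number $i\omega$ is a root exactly when
\[
\Delta=\frac{(2k+1)\pi+\arg\gamma}{\omega}\quad\text{for some }(\omega,\gamma)\in\mathcal C\text{ and integer }k\ge0 .
\]
\item[(d)] If $\rho>1$, the equilibrium is unstable for all sufficiently large $\Delta$, locally uniformly in the parameters, and $\Dm=\min_{\mathcal C}(\pi+\arg\gamma)/\omega$.
\end{enumerate}
\end{theorem}

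\begin{proof}
(a) The characteristic matrix is $\diag(z+\mu_j)+\xi\diag(d_j)(I-\mathbf 1p^T)$ with $\xi=e^{-z\Delta}$. It is a diagonal matrix plus one of rank one. For every $\xi$, its determinant is therefore
\begin{equation}\label{eq:det}
\prod_k(z+\mu_k)(1+\xi G_k)\cdot\Bigl(1-\sum_j\frac{p_j\xi G_j}{1+\xi G_j}\Bigr)=(-\xi)^{N-1}\,\Pi(z,-1/\xi)\prod_k(z+\mu_k).
\end{equation}

(b) By \eqref{eq:det} at $z=0$, the eigenvalues of $\diag(d_j/\mu_j)(I-\mathbf 1p^T)$ are $0$ and the gains at $0$. This matrix is self-adjoint for the inner product with weights $p_j\mu_j/d_j$, and its quadratic form is $V(x)=\av{|x|^2}-|\av{x}|^2$. Thus $0\le V(x)\le\rho\,\bar\mu$, where $\bar\mu=\sum_jp_j\mu_j|x_j|^2/d_j$.

Let $x$ be a null vector at a root $z$, scaled so that $\sum_jp_j|x_j|^2/d_j=1$. Multiplying row $j$ by $p_j\bar x_j/d_j$ and summing gives
\[
z+\bar\mu+V(x)e^{-z\Delta}=0 .
\]
Hence $z\ne0$, and $z<0$ if $\Delta=0$. If $\Re z\ge0$, then $\max(|z|,\bar\mu)<|z+\bar\mu|\le V(x)\le\min(\rho\bar\mu,\max_jd_j)$. This proves (b).

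The bound in (b) and Rouch\'e's theorem have two consequences that we use freely. Stability and instability are open conditions on the parameters and the delay. The number of roots with $\Re z>0$ is locally constant wherever there is no imaginary root.

(c) Let $\gamma_k(z)$ list the gains. The product $\prod_{k,l}(1-\gamma_k(z)\gamma_l(-z))$ is symmetric in each list, so it is a rational function of $z$. It tends to $1$ at infinity and so has finitely many zeros. The gains at $-i\omega$ are the conjugates of those at $i\omega$, so the product vanishes at $i\omega$ whenever $(\omega,\gamma)\in\mathcal C$. Thus $\mathcal C$ is finite. The formula for $\Delta$ restates $\gamma=-e^{i\omega\Delta}$.

(d) Put $z=\zeta/\Delta$. As $\Delta\to\infty$, the function $\Pi(\zeta/\Delta,-e^\zeta)$ tends to $\Pi(0,-e^\zeta)$, locally uniformly in $\zeta$ and the parameters. The limit has an isolated zero at $\log\rho+i\pi$, whose real part is positive. Rouch\'e's theorem gives the instability. Since the equilibrium is stable at $\Delta=0$, the critical delay is the first delay with an imaginary root.
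\end{proof}

A critical delay thus exists exactly when $\rho>1$, which is easy to test. Order the numbers $r_j=\theta_jq_j^*=G_j(0)$ so that $r_1\ge r_2\ge\cdots$. If $r_1=r_2$, then $\rho=r_1$. Otherwise $\rho$ is the zero in $(r_2,r_1)$ of the decreasing function $\sum_jp_j/(\gamma-r_j)$.

\section{Critical Delays of the Asymmetric Model}\label{sec:hopf}

\subsection{Two Queues with Arbitrary Parameters}

For two queues the characteristic equation is of the second-order type treated by Cooke and Grossman \cite{CG}. We give a direct argument, because its estimates are needed again in Section \ref{sec:amp}.

\begin{theorem}\label{thm:two}
Let $N=2$ and put
\[
a=p_1p_2(\lambda_1\theta_1+\lambda_2\theta_2),\quad b=p_1p_2(\lambda_1\theta_1\mu_2+\lambda_2\theta_2\mu_1),\quad c=a^2-\mu_1^2-\mu_2^2 .
\]
If $b\le\mu_1\mu_2$, the equilibrium is stable for every delay. Otherwise it is stable for $\Delta<\Dm$ and unstable for every $\Delta>\Dm$, where
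\begin{align*}
\Dm&=\frac1{\wm}\Bigl(\pi+\arctan\frac{a\wm}{b}-\arctan\frac{\wm}{\mu_1}-\arctan\frac{\wm}{\mu_2}\Bigr),\\
\wm&=\Bigl(\frac c2+\sqrt{\frac{c^2}4+b^2-\mu_1^2\mu_2^2}\Bigr)^{1/2}.
\end{align*}
At $\Dm$ the only roots with $\Re z\ge0$ are $\pm i\wm$. They are simple and cross to the right with positive speed.
\end{theorem}

\begin{proof}
With $a_j=p_1p_2\lambda_j\theta_j$, the only gain is
\[
\gamma(z)=p_2G_1+p_1G_2=\sum_j\frac{a_j}{z+\mu_j}=\frac{az+b}{(z+\mu_1)(z+\mu_2)} .
\]
So $\rho=b/(\mu_1\mu_2)$, and Theorem \ref{thm:roots}(b) covers $b\le\mu_1\mu_2$. Otherwise $|\gamma(i\omega)|=1$ reads $\omega^4-c\omega^2-(b^2-\mu_1^2\mu_2^2)=0$, whose only positive solution is $\wm$. Theorem \ref{thm:roots}(d) gives $\Dm$.

For any $z=i\omega$ with $\omega>0$, put
\begin{equation}\label{eq:etadef}
\psi=-\arg\gamma(z)\in(0,\pi/2),\qquad \eta=\eta_1+i\eta_2=-z\gamma'(z)/\gamma(z).
\end{equation}
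The triangle inequality gives
\[
|z\gamma'|\le\sum_j\frac{a_j\omega}{|z+\mu_j|^2}=-\Im\gamma,\qquad |\gamma+z\gamma'|\le\sum_j\frac{a_j\mu_j}{|z+\mu_j|^2}=\Re\gamma .
\]
That is, $|\eta|\le\sin\psi$ and $|1-\eta|\le\cos\psi$. Hence
\begin{equation}\label{eq:eta}
0<\eta_1\le\sin\psi,\qquad |\eta_2|\le\cos\psi\le\pi/2-\psi .
\end{equation}
The roots solve $1+F=0$, where $F(z,\Delta)=\gamma(z)e^{-z\Delta}$. At a root $i\omega$ we have $\partial_\Delta F=i\omega$ and $\omega\,\partial_zF=h-i\eta_1$, where $h=\omega\Delta+\eta_2$. The root is therefore simple, and
\begin{equation}\label{eq:speed}
\Re\frac{dz}{d\Delta}=\frac{\omega^2\eta_1}{h^2+\eta_1^2}>0 .
\end{equation}
Every crossing adds two roots to the right half-plane, so stability is never regained.
\end{proof}

As an example, take the parameters used in \cite{DPR}:
\begin{equation}\label{eq:ex}
(\lambda_1,\mu_1,\theta_1)=(10.1,1.1,1.1),\quad(\lambda_2,\mu_2,\theta_2)=(10,1,1),\quad\alpha_1-\alpha_2=0.1 .
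\end{equation}
Then $p_1\approx0.5021$, $\wm\approx5.171$ and $\Dm\approx0.3426$. The first-order estimate is $0.3416$.

\subsection{Any Number of Queues with Small Asymmetry}

In a symmetric model the critical root has multiplicity $N-1$, so we must determine how asymmetry splits it. Fix $d>\mu>0$ and put
\begin{gather*}
\wc=\sqrt{d^2-\mu^2},\qquad \Dc=\frac{\arccos(-\mu/d)}{\wc},\qquad z_0=i\wc,\\
B=\Dc+\frac1{z_0+\mu},\qquad W=\frac{d^2\bar B}{\wc^2}=\frac{\mu+d^2\Dc+i\wc}{\wc^2}.
\end{gather*}
We compare each queue with the reference $G(z)=d/(z+\mu)$ by setting
\[
g_j(z)=\frac{G_j(z)}{G(z)}-1,\qquad s(z,\Delta)=-\frac{e^{z\Delta}}{G(z)}-1 .
\]
The characteristic equation then becomes
\begin{equation}\label{eq:H}
H:=\sum_jp_j\prod_{k\ne j}(s-g_k)=0 .
\end{equation}
The map $(\mu_j,d_j)\mapsto d_j/(z_0+\mu_j)$ is a diffeomorphism from $(0,\infty)^2$ onto the open fourth quadrant. We may therefore prescribe any small complex values for the $g_j(z_0)$, and these values determine the $(\mu_j,d_j)$. If $g_j(z_0)=O(\epsilon)$, then $(\mu_j,d_j)=(\mu,d)+O(\epsilon)$, and $g_j,g_j',g_j''$ are $O(\epsilon)$ uniformly on $\Re z\ge-\mu/2$.

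\begin{theorem}\label{thm:pert}
Fix a positive probability vector $p^0$ and $v_1,\dots,v_N\in\mathbb C$. Consider models with $p_j=p_j^0+O(\epsilon)$ and $g_j(z_0)=\epsilon v_j+O(\epsilon^2)$ as $\epsilon\downarrow0$. Put
\[
P(v)=\sum_jp_j^0\prod_{k\ne j}(v-v_k),\qquad w=\max\{\Re(Wv):P(v)=0\},
\]
and let $m$ be the largest multiplicity of a zero that attains the maximum. There is a constant $C$ such that, for small $\epsilon$, the equilibrium is
\[
\text{stable if }\Delta<\Dc-\epsilon w-C\epsilon^{1+1/m},\qquad\text{unstable if }\Delta>\Dc-\epsilon w+C\epsilon^{1+1/m}.
\]
If $m=1$, it is unstable for every $\Delta>\Dm$. If in addition only one zero attains the maximum, then the only roots with $\Re z\ge0$ at $\Dm$ are a simple imaginary pair, which crosses with positive speed.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to $N-1$ roots.} In the limit $\epsilon=0$ we have $H=s^{N-1}$. The zeros of $s$ are described by Theorem \ref{thm:two} for two identical queues, where $\gamma=G$ and $\Dm=\Dc$.

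Put $\delta=\Delta-\Dc$. At $(z_0,\Dc)$ we have $s=0$, $\partial_zs=B\ne0$ and $\partial_\Delta s=i\wc$. We can therefore solve for $z=Z(s,\delta)$, holomorphically on $|s|,|\delta|\le r$ for some $r>0$. For real $\delta$,
\begin{equation}\label{eq:Z}
\Re Z(s,\delta)=c_0\bigl(\delta+\Re(Ws)\bigr)+O(|s|^2+\delta^2),\qquad c_0=\frac{\wc^2}{d^2|B|^2}>0 .
\end{equation}
Take $r$ so small that, for real $|\delta|\le r$, we have $\delta\Re Z(0,\delta)\ge c_0\delta^2/2$, and $s$ has no zero in $\Re z\ge0$ except possibly $Z(0,\delta)$ and its conjugate.

Now let $\epsilon$ be small. By openness, compactness and Theorem \ref{thm:roots}(d), the equilibrium is stable for $\delta\le-r$ and unstable for $\delta\ge r$. For $|\delta|\le r$, substitute $z=Z(s,\delta)$ in \eqref{eq:H}. By Rouch\'e's theorem there are exactly $N-1$ solutions with $|s|<r$, and we call the corresponding $z$ the \emph{local roots}. By Theorem \ref{thm:roots}(b) and compactness, every root with $\Re z\ge0$ is a local root or the conjugate of one. By \eqref{eq:hull}, each local root has $|s|\le\max_j|g_j|=O(\epsilon)$. Hence there is $C_1>|w|+1$ such that, for $C_1\epsilon\le|\delta|\le r$, the real part of every local root has the sign of $\delta$.

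\emph{Step 2: location of the local roots.} Put $\delta=\epsilon\tau$ and $s=\epsilon v$. For bounded complex $\tau$ and $v$ we have $Z-z_0=O(\epsilon)$, so $g_j(Z)=\epsilon v_j+O(\epsilon^2)$. Thus, uniformly,
\[
\epsilon^{1-N}H=P(v)+O(\epsilon).
\]
By Rouch\'e's theorem, a zero of $P$ of multiplicity $k$ has $k$ solutions within distance $O(\epsilon^{1/k})$. These account for all the local roots. By \eqref{eq:Z}, for real $|\tau|\le C_1$ the rightmost local roots come from zeros that attain $w$, and their real part is
\[
c_0\epsilon\bigl(\tau+w+O(\epsilon^{1/m})\bigr).
\]
This proves the first claim.

Suppose $m=1$. Each zero attaining $w$ gives a simple solution $v(\tau)$, which is holomorphic on $|\tau|\le C_1+1$ and within $O(\epsilon)$ of a constant. Cauchy's estimate gives $v'(\tau)=O(\epsilon)$ for $|\tau|\le C_1$. The root $z=Z(\epsilon v(\tau),\epsilon\tau)$ therefore satisfies $\Re\,dz/d\Delta=c_0+O(\epsilon)>0$. So the largest real part of a local root is strictly increasing in $\tau\in[-C_1,C_1]$, and the remaining claims follow.
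\end{proof}

We now express this result in the original parameters.

\begin{theorem}\label{thm:first}
Let $d=\lambda\theta/N>\mu$ and $(\lambda_j,\mu_j,\theta_j,\alpha_j)=(\lambda,\mu,\theta,\alpha)+\epsilon(\hat\lambda_j,\hat\mu_j,\hat\theta_j,\hat\alpha_j)$. Put
\[
\beta_j=\frac{\hat\lambda_j}\lambda+\frac{\hat\theta_j}\theta,\qquad e_j=\hat\alpha_j-\frac d\mu\Bigl(\beta_j-\frac{\hat\mu_j}\mu\Bigr),\qquad
v_j=\beta_j+\frac{\mu(e_j-\bar e)}{\mu+d}-\frac{\hat\mu_j}{\mu+i\wc},
\]
where $\bar e=N^{-1}\sum_je_j$. Then the conclusions of Theorem \ref{thm:pert} hold with $P(v)=\frac1N\frac{d}{dv}\prod_j(v-v_j)$. In particular, as $\epsilon\downarrow0$,
\[
\Dm=\Dc-\epsilon\max\Bigl\{\Re(Wv):v\text{ is a critical point of }\prod_j(v-v_j)\Bigr\}+O(\epsilon^{1+1/m}).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:eq}, $p_j=(1+\epsilon\hat p_j)/N+O(\epsilon^2)$ with $\sum_j\hat p_j=0$. The terms of order $\epsilon$ in \eqref{eq:eq} show that $(1+d/\mu)\hat p_j-e_j$ does not depend on $j$. Hence $\hat p_j=\mu(e_j-\bar e)/(\mu+d)$. Since $d_j/d=1+\epsilon(\beta_j+\hat p_j)+O(\epsilon^2)$, we obtain $g_j(z_0)=\epsilon v_j+O(\epsilon^2)$. Apply Theorem \ref{thm:pert} with $p_j^0=1/N$.
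\end{proof}

The appearance of critical points reflects a known fact. They are the eigenvalues of $\diag(v_j)$ compressed to the vectors with zero sum; see Pereira \cite{Per}.

For $N=2$ the only critical point is $(v_1+v_2)/2$, and $m=1$. If only the first queue is perturbed, we obtain
\[
\Dm=\Dc-\frac{\epsilon}{2\wc^2}\Bigl[(\mu+d^2\Dc)\Bigl(\frac{\hat\lambda_1}\lambda+\frac{\hat\theta_1}\theta\Bigr)-(1+\mu\Dc)\hat\mu_1\Bigr]+O(\epsilon^2),
\]
which is Theorem 4.1 of \cite{DPR}. The preferences have no first-order effect in this formula, but they do when $N\ge3$. Suppose that only the $\alpha_j$ are perturbed, and not all equally. Then the $v_j$ are real with sum zero, and so are the critical points. The critical points cannot all vanish, because $v^N-c$ has nonreal zeros when $c\ne0$. Thus $w>0$, and unequal preferences always lower the critical delay at first order.

\subsection{Stability Switches with Three or More Queues}

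By Theorem \ref{thm:roots}, any one model changes stability finitely many times. We now show that there is no bound in terms of $N$. The reason is that with three queues the largest gain need not decrease with the frequency.

\begin{theorem}\label{thm:many}
For every $N\ge3$ and $K\ge1$ there are a model and delays
\[
0<\Delta_1<\Delta_1'<\Delta_2<\Delta_2'<\dots<\Delta_K<\Delta_K'
\]
such that the equilibrium is unstable at each $\Delta_k$ and stable at each $\Delta_k'$.
\end{theorem}

\begin{proof}
Let $p_1=p_2=1/3$ and $p_j=1/(3(N-2))$ for $j\ge3$. For $\kappa,R>0$ take
\[
G_1=\frac{4\kappa}{z+1},\qquad G_2=\frac{\kappa R}{z+R},\qquad G_j=\frac{\kappa}{z+R}\quad(j\ge3).
\]
The gains are proportional to $\kappa$. Let $M_R(\omega)$ be the largest modulus of a gain at $i\omega$ when $\kappa=1$.

\emph{Step 1: a peak at high frequency.} Put $\kappa=1$ and $g=4/(1+i\omega)$. As $R\to\infty$,
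\[
\Pi(i\omega,\gamma)\to\gamma^{N-3}\Bigl(\gamma^2-\frac23(1+g)\gamma+\frac g3\Bigr)
\]
locally uniformly in $\omega$. So $M_R$ converges locally uniformly to the largest modulus $M_\infty$ of a zero of this limit. For large $\omega$ the largest zero is
\[
\frac{1+g+\sqrt{1-g+g^2}}3=\frac23\Bigl(1+\frac g4+\frac{3g^2}{16}+O(g^3)\Bigr)=\frac23\Bigl(1-\frac i\omega-\frac2{\omega^2}+O(\omega^{-3})\Bigr).
\]
Thus $M_\infty^2=\frac49(1-3\omega^{-2}+O(\omega^{-3}))$. Fix $\Omega>0$ such that $M_\infty<2/3$ on $[\Omega,\infty)$.

The function $M_R$ is continuous, positive and tends to $0$ at infinity. It therefore attains its maximum over $[\Omega,\infty)$ at some $\omega_R$. Since $M_\infty(\omega)\to2/3$, we have $\liminf_RM_R(\omega_R)\ge2/3$. Local uniform convergence then forces $\omega_R\to\infty$. Fix $R$ with $\omega_R>4K\Omega$, and put $\kappa_0=1/M_R(\omega_R)$ and $I=[0,2K\pi/\omega_R]$.

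\emph{Step 2: the stable delays.} If $\kappa<\kappa_0$, every pair in $\mathcal C$ has $\omega<\Omega$. By Theorem \ref{thm:roots}(c), imaginary roots then require $\Delta>\pi/(2\Omega)$, so the equilibrium is stable throughout $I$. Because instability is an open condition,
\begin{equation}\label{eq:notun}
\text{the equilibrium is not unstable if }\kappa\le\kappa_0\text{ and }\Delta\in I .
\end{equation}
At $\kappa_0$, only finitely many delays in $I$ have an imaginary root. So for $k=1,\dots,K$ we can choose a stable delay $\Delta_k'$ with $(2k-1)\pi<\omega_R\Delta_k'<2k\pi$. These delays remain stable for $\kappa$ slightly above $\kappa_0$.

\emph{Step 3: the unstable delays.} For $0\le\sigma\le1$, choose a gain $\gamma(\sigma)$ at $z=\sigma+i\omega_R$ for $\kappa=1$, continuous in $\sigma$ and with $|\gamma(0)|=1/\kappa_0$. This is possible because the zeros of a monic polynomial that depends continuously on one real parameter can be labeled continuously \cite[Section II.5.2]{Kato}. Put
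\[
\Delta_k(\sigma)=\frac{(2k-1)\pi+\arg\gamma(\sigma)}{\omega_R},\qquad\kappa_k(\sigma)=\frac{e^{\sigma\Delta_k(\sigma)}}{|\gamma(\sigma)|}.
\]
Then $\kappa_k(\sigma)\gamma(\sigma)=-e^{z\Delta_k(\sigma)}$. So $z$ is a root when $\kappa=\kappa_k(\sigma)$ and $\Delta=\Delta_k(\sigma)$. We have $\kappa_k(0)=\kappa_0$, and $\kappa_k(1)>\kappa_0$ by \eqref{eq:notun}. Hence any $\kappa$ slightly above $\kappa_0$ equals $\kappa_k(\sigma_k)$ for some $\sigma_k>0$, for each $k$. That model is unstable at $\Delta_k=\Delta_k(\sigma_k)$. Finally, $(2k-\frac32)\pi<\omega_R\Delta_k<(2k-1)\pi$, so the delays are ordered as claimed.
\end{proof}

This construction uses very different service rates. A single return to stability needs only an arbitrarily small asymmetry. To show this we create a nearly double root and exploit its square-root splitting, a familiar feature of multiple roots of delay equations \cite{MBN}.

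\begin{theorem}\label{thm:near}
Let $N\ge3$ and $\lambda\theta>N\mu$. Every neighborhood of the symmetric model $(\lambda,\mu,\theta,\alpha)$ contains a model that is unstable at some delay and stable at a larger delay.
\end{theorem}

\begin{proof}
Let $d=\lambda\theta/N$ and $p_j=1/N$, and let queues $3,\dots,N$ be identical. Define $X_0(z),X_1(z),X_2(z)$ by the invertible real linear relations
\[
g_{1,2}=X_0-X_1\pm\sqrt{N/(N-2)}\,X_2,\qquad g_3=X_0+(N-1)X_1 .
\]
Substituting into \eqref{eq:H} gives
\[
H=(s-g_3)^{N-3}Q,\qquad Q=(s-X_0)^2-X_1^2-X_2^2 .
\]
Write $z_0+\mu=de^{i\psi}$ with $0<\psi<\pi/2$, and put $\nu=e^{-2i\psi}/\wc$ and $c=2i\nu$. For a number $\sigma>0$ chosen below, we prescribe
\[
X_0(z_0)=-\epsilon^2\Bigl(B\sigma+\frac c{2B}\Bigr),\quad X_1(z_0)=-\epsilon,\quad X_2(z_0)=i\epsilon-\frac{i\epsilon^3}2\Bigl(c\sigma+\frac{c^2}{4B^2}\Bigr).
\]
These models tend to the symmetric one as $\epsilon\downarrow0$, and they satisfy the hypotheses of Theorem \ref{thm:pert}.

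Up to $O(\epsilon^2)$, we have $g_j'(z_0)=(\mu_j-\mu)/(z_0+\mu)^2$ and $\Im g_j(z_0)=(\mu_j-\mu)\wc/d^2$. Hence $X_k'(z_0)=\nu\Im X_k(z_0)+O(\epsilon^2)$. Now put $z=z_0+\epsilon^2(\zeta-\sigma)$ and $\Delta=\Dc+\epsilon^2\tau$. For bounded $\zeta$ and $\tau$,
\begin{align*}
s-X_0&=\epsilon^2\bigl(B\zeta+i\wc\tau+c/(2B)\bigr)+O(\epsilon^3),\\
X_1^2+X_2^2&=\epsilon^4\bigl(c\zeta+c^2/(4B^2)\bigr)+O(\epsilon^5).
\end{align*}
So $\epsilon^{-4}Q$ converges locally uniformly to $(B\zeta+i\wc\tau)^2-2\tau e^{-2i\psi}/B$. The zeros of this limit are
\[
\zeta_\pm(\tau)=-\frac{i\wc\tau}B\pm\sqrt{2\tau e^{-2i\psi}B^{-3}},
\]
and they do not depend on $\sigma$.

Since $\wc B=\pi-\psi+e^{-i\psi}\sin\psi$, the angle $\varphi=-\arg B$ satisfies
\[
0<\varphi\le\tan\varphi=\frac{\sin^2\psi}{\pi-\psi+\sin\psi\cos\psi}<\frac{2\psi}\pi<\frac{2\psi}3 .
\]
Thus $e^{-2i\psi}B^{-3}$ has argument $3\varphi-2\psi\in(-\pi,0)$ and is not real. For $\tau<0$, the real part of the square root is therefore a nonzero multiple of $|\tau|^{1/2}$. We can fix a small $\tau_1<0$, and then $\sigma>0$, such that $\max\Re\zeta_\pm(\tau_1)>\sigma$. By Hurwitz's theorem the model is unstable at $\Dc+\epsilon^2\tau_1$ for small $\epsilon$.

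At $\Delta=\Dc$ we have $\zeta_\pm=0$, so $Q$ gives two local roots $z_0+\epsilon^2(-\sigma+o(1))$. The other $N-3$ local roots satisfy $s=g_3=-(N-1)\epsilon+O(\epsilon^2)$. They have negative real part by \eqref{eq:Z}, because $\Re W>0$. By Step 1 of the proof of Theorem \ref{thm:pert}, the model is stable at $\Dc$.
\end{proof}

By openness, both phenomena occur on open sets of parameters. In these systems, giving customers fresher information can destabilize a stable equilibrium.

\section{Amplitude and Stability of the Limit Cycle}\label{sec:amp}

Suppose that at $\Delta=\Delta_*$ the only roots with $\Re z\ge0$ are a simple pair $\pm i\omega_*$. Suppose also that the root through $i\omega_*$ has derivative $z'$ with respect to $\Delta$, with $\Re z'>0$. We use the Hopf theorem in the following form \cite[Chapter X]{DGVW}, \cite{HKW}. For $\Delta$ near $\Delta_*$, the small periodic orbits form one smooth family, parametrized by the amplitude $A$ of the critical mode. Their frequency $\omega$ and delay $\Delta$ differ from $\omega_*$ and $\Delta_*$ by $O(A^2)$. If the coefficient of $A^2$ in $\Delta$ is positive, they are orbitally asymptotically stable and the bifurcation is \emph{supercritical}. If it is negative, they are unstable and the bifurcation is \emph{subcritical}.

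We compute this coefficient by harmonic balance, following the method of Allwright \cite{All}. Let $L(z,\Delta)$ be the vector with entries $G_j(z)e^{-z\Delta}$, evaluated at $\Delta_*$ when the delay is omitted. Write $x\equiv y$ if $x-y$ is a constant vector. By \eqref{eq:x}, the relations $\phi=\av{x}-x$ and $x=L\phi$ identify null vectors $x$ of the characteristic matrix with solutions of
\begin{equation}\label{eq:null}
(1+L(z))\phi\equiv0,\qquad\av{\phi}=0 .
\end{equation}
Let $\phi\ne0$ solve \eqref{eq:null} at $z=i\omega_*$. Since $0$ and $2i\omega_*$ are not roots, there are unique vectors $U_0,U_2$ with
\begin{equation}\label{eq:U}
(1+L(0))U_0\equiv|\phi|^2,\qquad(1+L(2i\omega_*))U_2\equiv\phi^2/2,\qquad\av{U_0}=\av{U_2}=0 .
\end{equation}

\begin{theorem}\label{thm:coef}
In this setting, assume that $D=\av{\phi^2\,\partial_zL(i\omega_*)}\ne0$, and put
\[
\Lambda=\Re\frac{\av{|\phi|^2\phi^2-\phi^2U_0-|\phi|^2U_2}}{D}.
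\]
Then the bifurcating solutions satisfy
\[
u(t)=2A\Re(\phi e^{i\omega t})+O(A^2),\qquad\Delta=\Delta_*+\frac{\Lambda}{\Re z'}A^2+O(A^3).
\]
The bifurcation is supercritical if $\Lambda>0$ and subcritical if $\Lambda<0$.
\end{theorem}

\begin{proof}
The first formula fixes the normalization of $A$ and the phase. Let a superscript $(n)$ denote the coefficient of $e^{in\omega t}$. By \eqref{eq:x} we have $x^{(n)}=L(in\omega,\Delta)u^{(n)}$, $\av{u}=0$ and $x+\log(1+u)\equiv0$. Hence
\[
(1+L(in\omega,\Delta))u^{(n)}\equiv(u^2/2-u^3/3)^{(n)}+O(A^4).
\]
The cases $n=0$ and $n=2$ give $u^{(0)}=A^2U_0+O(A^3)$ and $u^{(2)}=A^2U_2+O(A^3)$. The case $n=1$ then gives
\[
(1+L(i\omega,\Delta))u^{(1)}\equiv A^3(\phi U_0+\bar\phi U_2-|\phi|^2\phi)+O(A^4).
\]
Multiply by $\phi$ and apply $\av{\cdot}$. Constant vectors drop out because $\av{\phi}=0$. The term $(1+L(i\omega_*))u^{(1)}$ drops out by \eqref{eq:null}, because $\av{u^{(1)}}=0$. Dividing by $A$ leaves
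\[
i(\omega-\omega_*)D+(\Delta-\Delta_*)\av{\phi^2\partial_\Delta L}=-A^2\av{|\phi|^2\phi^2-\phi^2U_0-|\phi|^2U_2}+O(A^3).
\]
The same operation, applied to the derivative of \eqref{eq:null} along the root $z(\Delta)$, gives $\av{\phi^2\partial_\Delta L}=-z'D$. Divide by $D$ and take real parts.
\end{proof}

\subsection{Two Queues}

When $p_1\ne p_2$, the choice function has a quadratic term at the equilibrium, which is absent in the symmetric case of \cite{Nov}. Such a term can change the direction of a bifurcation; see \cite{BR} for scalar equations. We show that here it never does.

\begin{theorem}\label{thm:super}
Let $N=2$ and $\rho>1$, with otherwise arbitrary parameters. Then the Hopf bifurcation at $\Dm$ is supercritical. More precisely, evaluate \eqref{eq:etadef} at $\omega=\wm$ and put
\begin{gather*}
h=\omega\Dm+\eta_2,\qquad\chi=p_2-p_1,\qquad F_2=\gamma(2i\omega)e^{-2i\omega\Dm},\qquad T=\frac{F_2}{1+F_2},\\
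\Gamma=(1-\chi^2)h+2\chi^2\Re\Bigl[\Bigl(\frac{\rho-1}{\rho+1}+T\Bigr)(h+i\eta_1)\Bigr].
\end{gather*}
Then $\Gamma>0$, and as $\Delta\downarrow\Dm$ the limit cycle satisfies
\[
\max_tq_j-\min_tq_j=\frac{8\lambda_jp_1p_2}{\sqrt{\mu_j^2+\omega^2}}\sqrt{\frac{\omega\eta_1(\Delta-\Dm)}{\Gamma}}+O(\Delta-\Dm).
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:two} supplies the hypotheses of the Hopf theorem. Every vector with zero mean is a multiple of $\phi=(p_2,-p_1)$. With $F$ as in the proof of Theorem \ref{thm:two},
\[
\av{\phi^2}=p_1p_2,\quad\av{\phi^2L}=p_1p_2F,\quad\av{\phi^3}=p_1p_2\chi,\quad\av{\phi^4}=p_1p_2\frac{1+3\chi^2}4 .
\]
Hence $D=p_1p_2(h-i\eta_1)/\omega\ne0$. Multiplying \eqref{eq:U} by $\phi$ and averaging gives $U_0=\chi\phi/(1+\rho)$ and $U_2=\chi(1-T)\phi/2$. Substitution yields
\[
\Lambda=\frac{\omega\Gamma}{4(h^2+\eta_1^2)}.
\]

To prove that $\Gamma>0$ we need three estimates. First, $\omega\Dm=\pi-\psi$, so $h\ge\pi/2$ by \eqref{eq:eta}. Second, the Cauchy--Schwarz inequality gives
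\[
1=|\gamma(i\omega)|^2\le\Bigl(\sum_j\frac{a_j}{\mu_j}\Bigr)\Bigl(\sum_j\frac{a_j\mu_j}{\mu_j^2+\omega^2}\Bigr)=\rho\cos\psi .
\]
Thus $(\rho-1)/(\rho+1)\ge y^2$, where $y=\tan(\psi/2)$.

Third, we locate $F_2=\gamma(2i\omega)e^{2i\psi}$. At every frequency, $d\log|\gamma(i\omega)|/d\log\omega=-\eta_1\ge-1$. So $|F_2|\ge1/2$. Comparing term by term, $\Re\gamma(2i\omega)\le\Re\gamma(i\omega)$ and $|\Im\gamma(2i\omega)|\ge\frac12|\Im\gamma(i\omega)|$. The angle $\psi_2=-\arg\gamma(2i\omega)\in(0,\pi/2)$ therefore satisfies
\[
\pi/2-\psi_2\le\arctan(2\cot\psi)\le2\arctan(\cot\psi)=\pi-2\psi .
\]
It follows that $\arg F_2=2\psi-\psi_2\in(-\pi/2,\pi/2]$, so $\Re F_2\ge0$. Consequently
\[
\Re T=\frac{|F_2|^2+\Re F_2}{1+|F_2|^2+2\Re F_2}\ge\frac15,\qquad|\Im T|\le\frac{|F_2|}{1+|F_2|^2}\le\frac12 .
\]

Since $0<\eta_1\le\sin\psi\le2y$, these estimates give
\[
\Re\Bigl[\Bigl(\frac{\rho-1}{\rho+1}+T\Bigr)(h+i\eta_1)\Bigr]\ge\frac\pi2\Bigl(y^2+\frac15\Bigr)-y\ge\Bigl(\frac\pi{\sqrt5}-1\Bigr)y>0 .
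\]
Hence $\Gamma>0$ and $\Lambda>0$. By Theorem \ref{thm:coef} and \eqref{eq:speed}, $\Delta-\Dm=\Gamma A^2/(4\omega\eta_1)+O(A^3)$. Finally, the range of $q_j$ has length $4A|G_j(i\omega)\phi_j|/\theta_j+O(A^2)$, which gives the formula.
\end{proof}

For the example \eqref{eq:ex} at $\Delta\approx0.3916$, the simulation in \cite{DPR} reports oscillations of sizes $1.3593$ and $1.3524$. The leading term of Theorem \ref{thm:super} gives about $1.34$ and $1.33$, while the approximation reported in \cite{DPR} is $1.4562$ for both queues.

\subsection{Three or More Queues}

Like Theorem \ref{thm:two}, Theorem \ref{thm:super} does not extend to more queues.

\begin{theorem}\label{thm:sub}
For every $N\ge3$ there is a model whose only change of stability is a subcritical Hopf bifurcation. If $N\ge4$, such models exist in every neighborhood of every symmetric model with $\lambda\theta>N\mu$.
\end{theorem}

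\begin{proof}
Fix $d>\mu>0$, taking $d=\lambda\theta/N$ for the second claim. Let $n=\max(N-2,2)$ and $p_1=p_2=1/(n+2)$, and let the other queues share the remaining probability equally. If $N\ge4$, then every $p_j$ equals $1/N$. For nonreal $y$, put
\[
\phi=(n+y,\ n-y,\ -2,\dots,-2),\qquad\text{so that}\quad\av{\phi}=0,\quad\av{\phi^2}=\frac{2(y^2+n(n+2))}{n+2}.
\]
The function $\av{\phi^2}$ has a simple zero at $y_0=i\sqrt{n(n+2)}$. At that point $\av{|\phi|^2\phi^2}=-8n(n-1)\ne0$.

Let $S_0=1/(1+d/\mu)$, $S_2=1/(1+G(2z_0)e^{-2z_0\Dc})$ and $S=S_0+S_2/2$. We have $0<S_0<1/2$. The inequality $\Re F_2\ge0$ from the previous proof, applied to two identical queues, gives $|S_2|\le1$. So $S\ne1$. Consider
\[
\Lambda_0(y)=\Re\frac{(1-S)\av{|\phi|^2\phi^2}+S\av{|\phi|^2}\av{\phi^2}}{B\av{\phi^2}}.
\]
The numerator is continuous and nonzero at $y_0$, and the denominator has a simple zero there. Hence $\Lambda_0<0$ on a nonempty open set of nonreal $y$ with $\av{\phi^2}\ne0$. Fix $y$ in this set such that the nonconstant rational function $\av{\phi^2}/(\phi_1\phi_2)$ is not real.

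Put $v_j=e^{i\vartheta}/\phi_j$ and $p^0=p$. The function $\sum_jp_j/(v-v_j)$ vanishes at $v=0$, and its derivative there is $-e^{-2i\vartheta}\av{\phi^2}$. The polynomial of Theorem \ref{thm:pert} is therefore
\[
P(v)=v(v-v_*)(v-v_3)^{N-3},\qquad v_*=-v_3\frac{\av{\phi^2}}{\phi_1\phi_2}.
\]
Because $v_*/v_3$ is not real, we can choose the angle $\vartheta$ so that $\Re(Wv_*)<0$ and $\Re(Wv_3)<0$.

Now prescribe $g_j(z_0)=\epsilon v_j$. Theorem \ref{thm:pert} applies with $w=0$, attained only at the simple zero $v=0$. For small $\epsilon$, stability thus changes exactly once, and the hypotheses of the Hopf theorem hold there. At $\Delta=\Dc$ we have $1+L_j(z_0)=-\epsilon v_j$, so $\phi$ solves \eqref{eq:null} and $z_0$ is a root. It is the local root with $v=0$, which is the rightmost one. Hence $\Dm=\Dc$.

As $\epsilon\to0$,
\[
D\to B\av{\phi^2}\ne0,\qquad U_0\to S_0\bigl(|\phi|^2-\av{|\phi|^2}\bigr),\qquad U_2\to\frac{S_2}2\bigl(\phi^2-\av{\phi^2}\bigr).
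\]
So $\Lambda\to\Lambda_0(y)<0$, and Theorem \ref{thm:coef} completes the proof.
\end{proof}

In these models a periodic orbit coexists with the stable equilibrium at delays just below $\Dm$. For $N\ge3$, local stability therefore does not imply global stability.

\section{Conclusion and Future Research}\label{sec:con}

We have replaced the first-order critical delay of two nearly identical queues by an exact formula for any two queues, and extended the first-order formula to $N$ queues. With two queues, stability is lost at most once and a small stable oscillation takes over. With three or more, stability can be lost and regained any number of times, and the bifurcation can be subcritical.

Several questions remain open. We do not know whether the equilibrium of two arbitrary queues attracts every solution whenever $\Delta<\Dm$. We have not determined how many stability changes can occur near a fixed symmetric model with $N\ge3$ queues, or whether a subcritical bifurcation can occur arbitrarily near a symmetric model with exactly three. It would also be natural to give each queue its own delay.

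\end{document}
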